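\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{\operatorname{Rev}}

\title{Online Revenue Maximization with Almost Linear Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a seller of $m$ divisible products who faces anonymous consumers drawn i.i.d.\ from an unknown population of strongly concave utilities. Each consumer buys her exactly optimal bundle, the seller sees only that bundle, and regret is measured against the best linear price. We ask i) what the seller gains from tariffs that are very slightly nonlinear, and ii) whether arbitrary nonlinear tariffs give a better rate still. For the first question, we show that an arbitrarily small random ripple in the tariff turns one purchase into a bounded estimate of the revenue gradient. If the expected revenue is strongly concave in the price, the minimax regret falls from about $\sqrt T$ to $\Theta(\log T)$. With no assumption on the revenue it falls, for fixed $m$ and up to logarithms, from $T^{\frac{m+1}{m+2}}$ to $T^{\max\{\frac{m+3}{m+6},\frac{m-1}{m}\}}$, and to $T^{\frac47}$ for separable utilities. The answer to the second question is no: the matching lower bounds hold for arbitrary tariffs.
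\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
In the online posted-price model, a seller learns demand by changing its price and watching what is bought. Two different prices are seen by two different consumers, so the effect of a small price change is buried under the differences between consumers, and a large change loses revenue. This trade-off produces the classical regrets of order $\sqrt T$ for a well-behaved revenue and $T^{2/3}$ for a general one \cite{KL,BR,KZ}. The rate $\sqrt T$ is also the target of the nonparametric multi-product algorithms in \cite{HLL,MW}.

Our starting point is the model of Shen \cite{Shen}, where products are divisible and utilities are unknown and strongly concave. There the utilities are separable, they satisfy a third-order condition, and they come in finitely many types that the seller observes. The seller can therefore try two prices on the same type and compare the responses without noise. The regret obtained is $O(\sqrt{T\log T})$.

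We show that divisibility makes this comparison possible within a single purchase. Suppose that odd units cost slightly more and even units slightly less. The consumer then acts like two half-size copies of herself who face two different prices, and the parity of her purchase estimates the difference between their demands. For a divisible product the units and the price difference can shrink together without increasing the noise. We may then drop the observed types, their finiteness, the separability and the third-order condition. The resulting minimax regrets are as follows, for fixed $m$ and with powers of $T$ stated up to logarithms.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Tariffs allowed & Strongly concave revenue & Arbitrary revenue\\ \hline
exactly linear & $\sqrt T$ & $T^{\frac{m+1}{m+2}}$\\
arbitrarily close to linear & $\log T$ & $T^{\max\{\frac{m+3}{m+6},\frac{m-1}{m}\}}$\\
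all tariffs & $\log T$ & $T^{\max\{\frac{m+3}{m+6},\frac{m-1}{m}\}}$
\end{tabular}
\end{center}

The first row contains the familiar rates, and the other two are our contribution. The hardest step is the lower bound in the last row. A general tariff can earn more than every linear price, and it can make a consumer compare distant bundles. We construct a market in which the first effect is negligible and the second always costs revenue.

Related contributions on pricing from revealed preferences include \cite{RUW}, on profit from one consumer with a homogeneous utility, and \cite{RSUW,JMT}, mainly on welfare. They use the fact that a purchase is, up to sign, the gradient of the consumer's surplus. The gradient of the revenue involves one more derivative, which is what we extract. Logarithmic regret is known when each strongly convex loss may be evaluated twice \cite{ADX}; see \cite{DLS} for two choices per round in dynamic pricing. Our seller observes only one purchase per consumer. The closest use of nonlinear prices for learning that we know is by Zuo \cite{Zuo}, who improves regret with menus for one strategic buyer with a fixed scalar valuation.

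Reading an elasticity from the bunching of choices goes back to Saez \cite{Saez}. One fixed convex kink does not identify the elasticity without assumptions on the population \cite{BNKL,BMS}; we avoid this obstacle by using a periodic schedule with a random phase. Alternating two treatments within one user is the idea of interleaved search evaluation \cite{CJRY}. Our proofs also use the demand profile of \cite{Wilson}, the gradient analysis of \cite{HAK}, and the virtual surplus of \cite{Myerson}. The exponent $\frac{m+1}{m+2}$ is that of Lipschitz bandits \cite{KSU}, and its analogue for contracts is proved in \cite{ASZ}.

Section 2 constructs the gradient estimate, and Section 3 states the main theorem. Sections 4 and 5 give the two algorithms, including a version for indivisible units. Section 6 proves the lower bounds.

\section{When Does One Purchase Reveal The Gradient}
There are $m$ products. We subtract the seller's known unit costs from utilities and payments alike, so a price means a markup, and revenue is net of cost. As in \cite{Shen}, prices range over $[0,1]^m$.

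A consumer has a continuous utility $v$ on a compact convex set $K_v$ with $0\in K_v\subset[0,1]^m$. We assume that $v$ is $\alpha$-strongly concave for a known $\alpha>0$, meaning that $v(x)+\frac\alpha2|x|^2$ is concave. A \emph{population} $\cP$ is any distribution over such utilities. Throughout, $|\cdot|$ is the Euclidean norm, and the positive constants $c,C$ and those in $O(\cdot)$ depend only on $m$ and $\alpha$ unless we say otherwise.

A \emph{tariff} is a lower semicontinuous function $\tau:[0,1]^m\to\R\cup\{\infty\}$ with $\tau(0)=0$. The consumer sees $\tau$, buys the lexicographically first maximizer $X$ of $v-\tau$ on $K_v$, and pays $\tau(X)$. A tariff is \emph{$\delta$-flat} if
$$\tau(x)=p\cdot x+\psi(x),\qquad p\in[0,1]^m,\quad \psi\text{ is $\delta$-Lipschitz}.$$
The $0$-flat tariffs are the linear prices.

For $p\in\R^m$, let $x_v(p)$ be the unique maximizer of $v(x)-p\cdot x$. Put $r_v(p)=p\cdot x_v(p)$ and $r(p)=\E_{v\sim\cP}\,r_v(p)$. By uniqueness, $-x_v$ is the gradient of the convex function $p\mapsto\max_x\{v(x)-p\cdot x\}$. If $X$ is bought under $p\cdot x+\psi(x)$ and $\psi$ is $\delta$-Lipschitz, strong concavity gives $\frac\alpha2|X-x_v(p)|^2\le\delta|X-x_v(p)|$, that is,
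\begin{equation}\label{stable}
|X-x_v(p)|\le 2\delta/\alpha .
\end{equation}
In particular, $x_v$ is Lipschitz, and $r_v$ and $r$ are $C$-Lipschitz on $[-1,2]^m$.

Now we add a ripple. Fix $p\in\R^m$, a unit vector $u$ and an amplitude $\eta>0$, and put $\ell=2\eta/\alpha$. Draw a uniform angle $\theta$, post
\begin{equation}\label{ripple}
\tau(x)=p\cdot x+\eta\ell\left[\sin\left(\frac{u\cdot x}{\ell}+\theta\right)-\sin\theta\right],
\end{equation}
and compute from the purchase the statistic
$$W=-\frac4\alpha\sin\left(\frac{u\cdot X}{\ell}+\theta\right).$$
To find its mean, let $V(y)=\max\{v(x)-p\cdot x: x\in K_v,\ u\cdot x=y\}$. This is an $\alpha$-strongly concave function on an interval $[y_0,y_1]$. The number $Y=u\cdot X$ maximizes $V(y)-\eta\ell\sin(y/\ell+\theta)$, which is strictly concave because $\eta/\ell=\alpha/2$. Similarly, $Y_t=u\cdot x_v(p+tu)$ maximizes $V(y)-ty$. Writing $V'_+$ for the right derivative, we get for $y_0\le y<y_1$ that
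$$Y>y\iff V'_+(y)>\eta\cos(y/\ell+\theta)\iff Y_{\eta\cos(y/\ell+\theta)}>y .$$
Therefore
$$\ell\sin(Y/\ell+\theta)-\ell\sin(y_0/\ell+\theta)=\int_{y_0}^{y_1}\cos(y/\ell+\theta)\,\one\{Y_{\eta\cos(y/\ell+\theta)}>y\}\,dy .$$
For each fixed $y$ the angle $y/\ell+\theta$ is uniform. Taking expectations thus gives $\ell\,\E\sin(Y/\ell+\theta)=\E[\cos\theta\,(Y_{\eta\cos\theta}-y_0)]$, or
\begin{equation}\label{identity}
\E W=-\frac2\eta\,\E\big[\cos\theta\;u\cdot x_v(p+\eta\cos\theta\,u)\big].
\end{equation}
The right side is a difference quotient of this consumer's own demand at scale $\eta$. Yet $|W|\le4/\alpha$, however small $\eta$ is.

To obtain the whole gradient we randomize the direction. We also smooth the price slightly, since the demand need not be differentiable.

\begin{definition}
Let $p\in[0,1]^m$ and $0<\rho\le\frac14$. Independently draw $\theta$, a uniform unit vector $u$, and a vector $\zeta$ with a fixed smooth density supported in the unit ball. The \emph{probe at $p$} posts \eqref{ripple} with $p+\rho\zeta$ in place of $p$ and with $\eta=\rho^3$. It returns
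$$G=X-\frac m2\,W\big((m+2)(u\cdot p)u-p\big).$$
We write $\bar r_v(p)=\E\, r_v(p+\rho\zeta)$ and $\bar r(p)=\E\, r(p+\rho\zeta)$.
\end{definition}

Let $D(p)=\E\,x_v(p+\rho\zeta)$. This is a smooth gradient field, so its Jacobian $-B$ at $p$ is symmetric. Its second derivatives are $O(\rho^{-2})$. Averaging \eqref{identity} over $\zeta$ and expanding $D$ to first order gives
$$\E[W\mid u]=u^\top Bu+O(\eta\rho^{-2})=u^\top Bu+O(\rho).$$
For a symmetric $B$, the moments of the sphere are
$$\E[u^\top Bu]=\frac{\operatorname{tr}B}{m},\qquad \E[(u^\top Bu)uu^\top]=\frac{2B+(\operatorname{tr}B)\,\mathrm{Id}}{m(m+2)} .$$
Also $\E X=D(p)+O(\eta)$ by \eqref{stable}. Hence $\E G=D(p)-Bp+O(\rho)$. On the other hand,
$$\bar r_v(p)=p\cdot D(p)+\rho\,\E[\zeta\cdot x_v(p+\rho\zeta)],$$
and the last term is $C\rho$-Lipschitz. So $\nabla\bar r_v(p)=D(p)-Bp+O(\rho)$ as well. Together with \eqref{stable}, this proves the following theorem.

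\begin{theorem}\label{thm:probe}
The probe at $p$ posts a $2\rho$-flat tariff $\tau$. For every $\alpha$-strongly concave utility $v$,
$$|\tau(X)-r_v(p)|\le C\rho,\qquad |\bar r_v(p)-r_v(p)|\le C\rho,\qquad |\E G-\nabla\bar r_v(p)|\le C\rho,$$
and $|G|\le M:=\sqrt m\,\big(1+2m(m+1)/\alpha\big)$.
\end{theorem}

The bias and the cost of the experiment thus vanish with $\rho$, while its noise stays bounded.

\section{Regrets Of Algorithms}
At each time $t\le T$ the seller posts a tariff $\tau_t$, chosen from its own randomness and the earlier purchases. A new consumer is drawn from $\cP$, and the seller observes only her purchase. We assume that $T\ge2$ is known.

\begin{definition}
Let $\Rev(\tau)=\E_{v\sim\cP}\,\tau(X)$ and $r^*=\max_{p\in[0,1]^m}r(p)$. The regret of a policy is
$$R_T=Tr^*-\sum_{t=1}^T\E\Rev(\tau_t).$$
Given a class of tariffs and a class of populations, the \emph{minimax regret} is the infimum over policies of the supremum of $R_T$ over populations.
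\end{definition}

Given a tolerance $\delta>0$, both algorithms use
$$\rho=\tfrac12\min\{\delta,1/T\},$$
so all their tariffs are $\delta$-flat. If the tariff at time $t$ is the probe at $p_t$ or the linear price $p_t$, Theorem \ref{thm:probe} gives
\begin{equation}\label{reduce}
R_T=\sum_{t=1}^T\E[r^*-r(p_t)]+O(1).
\end{equation}
The ripples change the total revenue by only $O(1)$, so their whole benefit is information. Our main result measures this benefit.

\begin{theorem}\label{thm:main}
Fix $m\ge1$ and $\alpha>0$. Let $\delta>0$ be arbitrary, possibly depending on $T$. Allow the seller any class of tariffs that contains the $\delta$-flat ones.
\begin{enumerate}
\item Over all populations of $\alpha$-strongly concave utilities, the minimax regret lies between $cT^{\gamma_m}$ and $CT^{\gamma_m}\log^3T$, where
$$\gamma_m=\max\left\{\frac{m+3}{m+6},\frac{m-1}{m}\right\}.$$
\item There is $\mu_0=\mu_0(m,\alpha)>0$ such that for $0<\mu\le\mu_0$, over those populations for which $r$ is $\mu$-strongly concave on $[0,1]^m$, the minimax regret lies between $c\log T$ and $C\mu^{-1}\log T$.
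\end{enumerate}
The constants do not depend on $\delta$. If only linear prices are allowed, the two minimax regrets are instead $T^{\frac{m+1}{m+2}}$ and $\sqrt T$, up to logarithmic factors.
\end{theorem}

The two upper bounds for linear prices are known. Bounded stochastic rewards with a Lipschitz mean on $[0,1]^m$ admit regret $T^{\frac{m+1}{m+2}}$ up to logarithms \cite{KSU}, and $\sqrt T$ up to logarithms if the mean is also concave \cite{AFHKR}. Everything else is proved in Theorems \ref{thm:grad}, \ref{thm:elim}, \ref{thm:low1} and \ref{thm:low2}.

The assumption on utilities covers the two examples of \cite{Shen}, namely $\log(1+x)$ and $1-e^{-x}$ on $[0,1]$. It also covers substitutes and complements, such as $a\cdot x-\frac12x^\top Qx$ with $Q\succeq\alpha\,\mathrm{Id}$. Kinks in the utility and purchases on the boundary of $K_v$ are allowed.

\section{Gradient Learning Algorithm}
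When the revenue is strongly concave, we follow the estimated gradient.

\begin{algorithm}[H]
\caption{Gradient Learning Algorithm}\label{alg:1}
\begin{algorithmic}[1]
\State Input: $(\alpha,\mu,\delta,T)$. Let $p_1$ be the center of $[0,1]^m$.
\For{$t=1,\dots,T$}
\State Post the probe at $p_t$ and obtain $G_t$.
\State Let $p_{t+1}$ be the projection of $p_t+G_t/(\mu t)$ onto $[\rho,1-\rho]^m$.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm stores $O(m)$ numbers, and each update takes time linear in $m$.

\begin{theorem}\label{thm:grad}
If $r$ is $\mu$-strongly concave on $[0,1]^m$, Algorithm \ref{alg:1} has
$$R_T\le\frac{M^2}{2\mu}(1+\log T)+C .$$
\end{theorem}

\begin{proof}
We follow \cite{HAK}. The function $\bar r$ is $\mu$-strongly concave on $[\rho,1-\rho]^m$. Let $p^\circ$ be the point of this cube nearest to the maximizer of $r$, and put $d_t=\E|p_t-p^\circ|^2$. Since projection does not increase distances,
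$$\E[G_t\cdot(p^\circ-p_t)]\le\frac{\mu t}2(d_t-d_{t+1})+\frac{M^2}{2\mu t}.$$
By Theorem \ref{thm:probe} and strong concavity, the left side is at least $\E[\bar r(p^\circ)-\bar r(p_t)]+\frac\mu2d_t-C\rho$. Hence
\begin{equation}\label{ogd}
\E[\bar r(p^\circ)-\bar r(p_t)]\le\frac\mu2\big((t-1)d_t-td_{t+1}\big)+\frac{M^2}{2\mu t}+C\rho .
\end{equation}
The first term telescopes to a nonpositive sum. Replacing $\bar r(p^\circ)-\bar r(p_t)$ by $r^*-r(p_t)$ costs $C\rho$ per round, and \eqref{reduce} completes the proof.
\end{proof}

A very fine ripple relies on very fine purchases, so it is natural to ask what survives for indivisible units. Suppose that one product is sold in up to $K$ units of size $1/K$. A consumer values the $k$th unit at $a_k/K$, where $a_k-a_{k+1}\ge\alpha/K$. At the linear price $p$ she buys $x_v(p)=\#\{k:a_k>p\}/K$.

\begin{proposition}\label{prop:units}
In this model, suppose that $r$ is $\mu$-strongly concave on $[0,1]$, that $r'$ is $L$-Lipschitz there, and that $r'$ vanishes at the maximizer. Then a policy that alternates two unit prices has
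$$R_T\le C\left(\log T+\frac{\sqrt{T\log T}}{K}\right),$$
where $C$ depends only on $\alpha,\mu,L$.
\end{proposition}

\begin{proof}
Put $\eta=\frac14\min\{\alpha,1\}\min\{K^{-1},K^{-1/2}(\log T/T)^{1/4}\}$. At $p\in[\eta,1-\eta]$, draw a fair sign $\sigma$ and charge $(p+\sigma(-1)^k\eta)/K$ for unit $k$. The net values of the units are still decreasing, so the consumer buys exactly those of positive net value. Let $N_\pm$ count the units she buys at the rate $p\pm\eta$. Then $|N_+-N_-|\le1$ and $\E_\sigma N_\pm=\frac K2x_v(p\pm\eta)$. Therefore
$$G=\frac{(p+\eta)N_+-(p-\eta)N_-}{K\eta}$$
satisfies $|G|\le1+1/(K\eta)$ and $\E G=\bar r'(p)$, where $\bar r(p)$ now denotes the average of $r$ over $[p-\eta,p+\eta]$. The expected payment is $\frac12(r(p+\eta)+r(p-\eta))$. Both it and $\bar r(p)$ are within $L\eta^2$ of $r(p)$, and some $p^\circ\in[\eta,1-\eta]$ has $r(p^\circ)\ge r^*-L\eta^2$. Run Algorithm \ref{alg:1} on $[\eta,1-\eta]$ with this $G$. Then \eqref{ogd} holds without the bias term and gives $R_T\le C(1+(K\eta)^{-2})\log T+C\eta^2T$, which is the claim.
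\end{proof}

The gain therefore appears gradually as the units get smaller. It does not require infinite divisibility.

\section{Dynamical Elimination Algorithm}
Without concavity the seller must compare many candidate prices. Comparing two prices to accuracy $\epsilon$ by their observed revenues takes $\epsilon^{-2}$ consumers. If they are at distance $d$, integrating the gradient between them takes only $d^2\epsilon^{-2}$ consumers. However, the prices in between may lose $d$ per round even when the endpoints lose only $\epsilon$. The two costs $\epsilon^{-1}$ and $d^3\epsilon^{-2}$ agree at $d=\epsilon^{1/3}$, so we use revenues above this scale and gradients below it.

A cube of \emph{level} $l$ is a dyadic subcube of $[0,1]^m$ of side $2^{-l}$. Put
$$\nu=\max\left\{1+\frac m3,\,m-1\right\},\qquad n=\left\lceil\frac{\log_2T}{\nu+1}\right\rceil,\qquad N=\lceil\log_2T\rceil^2,$$
so that $\gamma_m=\nu/(\nu+1)$. Let $C_1$ be a sufficiently large constant.

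\begin{algorithm}[H]
\caption{Dynamical Elimination Algorithm (stopped at time $T$)}\label{alg:2}
\begin{algorithmic}[1]
\State Input: $(\alpha,\delta,T)$. Activate all cubes of level $1$.
\For{$j=1,\dots,n$}
\State Call a cube \emph{relevant} if its level is between $j_0=\lfloor j/3\rfloor$ and $j$ and it contains an active cube of level $j$. For each relevant $Q$, let $y_Q$ be the center of one such active cube.
\State For each relevant $Q$ of level $j_0$, post $N4^j$ probes at $y_Q$. Let $\hat r(Q)$ be the average payment.
\For{$l=j_0+1,\dots,j$ and each relevant $Q$ of level $l$, with parent $Q'$}
\State Post $N4^{j-l}$ probes at independent uniform points of $[y_{Q'},y_Q]$.
\State Let $\hat r(Q)$ be $\hat r(Q')$ plus the average of $G\cdot(y_Q-y_{Q'})$.
\EndFor
\State Among the active cubes of level $j$, keep those with $\hat r$ within $3C_12^{-j}$ of the largest, and activate their children.
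\EndFor
\State Post the center of a kept cube of level $n$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

The algorithm stores one point and one estimate for each relevant cube, and it only computes averages.

\begin{theorem}\label{thm:elim}
For every population, Algorithm \ref{alg:2} has $R_T\le CT^{\gamma_m}\log^3T$.
\end{theorem}

\begin{proof}
The summands in \eqref{reduce} are nonnegative, so we may suppose that all phases are completed. Condition on the history before phase $j$, and fix an active cube $Q$ of level $j$. By Theorem \ref{thm:probe}, the increment at level $l$ estimates the corresponding difference of $\bar r$ with bias $O(\rho2^{-l})$. Hence the mean of $\hat r(Q)$ is within $C\rho\le C2^{-j}$ of $r(y_Q)$.

Moreover, $\hat r(Q)$ is a sum of independent bounded terms, and the squares of their bounds add up to at most
$$\frac{C}{N4^j}+\sum_{l=j_0+1}^j\frac{C4^{-l}}{N4^{j-l}}\le\frac{C4^{-j}}{\log T}.$$
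There are at most $CT^m$ cubes over all phases. By Hoeffding's inequality, for large $C_1$ we have $|\hat r(Q)-r(y_Q)|\le C_12^{-j}$ for all $j$ and all active $Q$ of level $j$, except with probability $1/T$. The exceptional event contributes $O(1)$, and we work on its complement.

Take $C_1$ so large that $r$ also varies by at most $C_12^{-l}$ on every cube of level $l\ge0$. An active cube that contains a maximizer has $\hat r\ge r^*-2C_12^{-j}$, while every active cube has $\hat r\le r^*+C_12^{-j}$. By induction, such a cube is kept in every phase. It follows that every point of every kept cube has $r\ge r^*-7C_12^{-j}$.

In phase $j$, a probe in line 4 thus loses $O(2^{-j})$. A probe at level $l$ in line 6 lies in a relevant cube of level $l-1$, so it loses $O(2^{-l})$. There are at most $2^{ml}$ relevant cubes of level $l$. The loss in phase $j$ is therefore at most
$$CN\Big(2^{mj_0}2^j+4^j\sum_{l=j_0+1}^j2^{(m-3)l}\Big)\le CNj\,2^{\nu j},$$
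where we used $j_0\le j/3<j_0+1$. Summing over the phases and adding the final rounds gives $R_T\le CNn2^{\nu n}+CT2^{-n}\le CT^{\gamma_m}\log^3T$.
\end{proof}

Suppose that, as in \cite{Shen}, every utility is a sum of one-product utilities on a product of intervals. We may then run a one-dimensional copy of the algorithm for each product, with tolerance $\delta/\sqrt m$, and add up the tariffs. The regret is at most $CmT^{4/7}\log^3T$, with $C$ depending only on $\alpha$. The exponent is optimal by the case $m=1$ of Theorem \ref{thm:low2} below.

\section{Lower Bounds of Regrets}
It suffices to prove each lower bound for one value of $\alpha$. Indeed, for $0<t\le1$, replacing $v(x)$ by $tv(x/t)$ on $tK_v$ and rescaling tariffs in the same way divides $\alpha$ by $t$ and multiplies all revenues by $t$. We write $\one$ for the all-ones vector and $e_i$ for the coordinate vectors.

\subsection{Strongly Concave Revenue}
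Let $v(x)=\sum_i(ax_i-x_i^2/2)$ on $[0,1]^m$, where $a$ is exponential with unknown mean $\vartheta\in[0.6,0.9]$. Then
$$r(p)=\vartheta(1-e^{-1/\vartheta})\sum_ip_ie^{-p_i/\vartheta},$$
which is strongly concave on $[0,1]^m$, uniformly in $\vartheta$. For any tariff, the surplus $U(a)=\max(v-\tau)$ satisfies $U(0)\ge0$ and $U'(a)=\sum_iX_i(a)$ almost everywhere. Integration by parts gives
$$\Rev(\tau)=\E\sum_i\left[(a-\vartheta)X_i-X_i^2/2\right]-U(0).$$
The linear price $\vartheta\one$ maximizes every bracket and has $U(0)=0$. Keeping only $i=1$ and $a\in[1,\frac32]$, and using Jensen's inequality, we get
$$r^*-\Rev(\tau)\ge c\,(\hat\vartheta-\vartheta)^2,\qquad \hat\vartheta=2\int_1^{3/2}(a-X_1(a))\,da .$$
The number $\hat\vartheta$ depends only on $\tau$. At time $t$ it is therefore a randomized estimator based on $t-1$ exponential samples. The van Trees inequality \cite{GL} bounds the Bayes squared error below by the reciprocal of the sum of the prior's and the sample's mean Fisher informations. For a fixed smooth prior on $[0.6,0.9]$ with finite information, this is at least $c/t$. Summing gives regret at least $c\log T$.

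For linear prices we use the uninformative-price argument of \cite{BR}. Let $\vartheta=\frac34$ and $\epsilon\in\{0,\epsilon_1\}$, where $\epsilon_1=T^{-1/4}/10$. Independently for each product, with probability $\frac12$ the consumer is restricted to $x_i=0$. Otherwise her utility for it is $((a_i-\epsilon\vartheta)x_i-x_i^2/2)/(1-\epsilon)$, with $a_i$ exponential of mean $\vartheta$. She then buys $a_i-k_i$ truncated to $[0,1]$, where $k_i=p_i+\epsilon(\vartheta-p_i)\in[0,1]$. The revenue is uniformly strongly concave, with maximizer $\vartheta\one/(1-\epsilon)$.

The purchase of product $i$ is positive with probability $\frac12e^{-k_i/\vartheta}$, and given this event its law does not depend on $k_i$. So one round has relative entropy at most $C\epsilon_1^2|p-\vartheta\one|^2$ between the two populations. Suppose that the regret for $\epsilon=0$ is at most $c_0\sqrt T$. Then $\sum_t\E|p_t-\vartheta\one|^2\le Cc_0\sqrt T$. The histories thus have relative entropy at most $Cc_0$, and in expectation at most $Cc_0T$ rounds have $|p_{t,1}-\vartheta|>\epsilon_1/4$. For small $c_0$, Pinsker's inequality shows that under $\epsilon=\epsilon_1$ at least $T/2$ rounds, in expectation, have $|p_{t,1}-\vartheta|\le\epsilon_1/4$. Each of them loses $c\epsilon_1^2$. We have proved:

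\begin{theorem}\label{thm:low1}
For some $\mu_0>0$, over populations whose revenue is $\mu_0$-strongly concave, the minimax regret is at least $c\log T$ with arbitrary tariffs, and at least $c\sqrt T$ with linear prices.
\end{theorem}

\subsection{A Base Market}
For general revenues we mix two groups of consumers. The \emph{anchors} make the linear prices on a grid optimal among all tariffs, and they penalize any tariff that does not locally look like a grid price. The \emph{signals} hide which grid price is best, and they reveal very little unless the seller pays that penalty.

We choose a small constant $\kappa$, then a much smaller constant $\lambda$, and then let the mesh $d$ be sufficiently small. Until these constants are fixed in Section \ref{sec:info}, $C$ and $O(\cdot)$ do not depend on $\kappa$ or $\lambda$. Put
\begin{gather*}
h=d/60,\qquad \cZ=d\Z^m\cap[0.7,0.8]^m,\qquad A=[-0.01,0.01]^m,\\
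I=[0.45,0.55],\qquad I'=[0.44,0.56],\\
w_a(x)=\sum_i\left((2+a_i)x_i-x_i^2/2\right),\qquad q(s,a,x)=s\nabla w_a(x)=s(2\cdot\one+a-x).
\end{gather*}
Every consumer has a parameter $a\in A$ and an independent scale $s\in[\frac14,1]$. The scale has density $1/(4s^2)$ and an atom of mass $\frac14$ at $1$. Her utility on $[0,1]^m$ is
$$v_s(x)=sw_a(x)+\beta(s,x).$$
The perturbation $\beta$ may depend on $a$ and on further labels independent of $s$. It will be smooth in $(s,x)$, vanish at $s=\frac14$, and satisfy $|\nabla_x\beta|\le C\kappa d$ and $\|\nabla_x^2\beta\|\le C\kappa$. The utilities are then $\frac18$-strongly concave. When speaking of a given consumer, we write $q$ for $q(s,a,X)$ at her purchase $X$.

If $s\in I'$, $a\in A$ and $q(s,a,x)\in[0.65,0.85]^m$, then $x\in(0,1)^m$. So \eqref{stable} shows that under a linear price $p\in[0.68,0.82]^m$,
\begin{equation}\label{interior}
\text{every consumer with $s\in I'$ buys in $(0,1)^m$ and has } |q-p|\le C\kappa d .
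\end{equation}

Fix any tariff and all parameters except $s$. Let $X_s$ be the purchase and $U_s=\max(v_s-\tau)$. The function $s\mapsto U_s$ is Lipschitz, with derivative $(\partial_sv_s)(X_s)$ almost everywhere. The payment is $v_s(X_s)-U_s$, and the scale is at least $s$ with probability $1/(4s)$. Integrating by parts, as in \cite{Myerson}, gives
\begin{equation}\label{virtual}
\E_s\,\tau(X_s)=\int_{1/4}^1\Lambda(s,X_s)\,ds+\frac{v_1(X_1)}4-U_{1/4},\qquad \Lambda=\frac{\beta-s\,\partial_s\beta}{4s^2}.
\end{equation}
The term $sw_a$ has cancelled from the integral. Since $v_1$ is increasing and $U_{1/4}\ge0$, the last two terms total at most $v_1(\one)/4$. Equality holds at each linear price in $\cZ$, because there the scale $1$ buys $\one$ and the scale $\frac14$ buys nothing.

We also record a consequence of the tie-breaking rule. If two utilities differ by a constant on a set $E$, and both purchases lie in $E$, then the purchases are equal. Indeed, both are the first maximizer over $E$.

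\subsection{The Anchors}
Fix three smooth functions. The function $f$ is $1$-periodic with mean zero. It equals its maximum $f^*$ within distance $\frac1{120}$ of $\Z$, and it is at most $f^*-6$ at distance $\frac1{60}$ or more. The function $\varpi$ is $1$-periodic, with $|\varpi|\le\frac12$ and $\varpi(y)=y$ for $|y|\le\frac14$. The function $\Phi:\R^m\to[0,1]$ equals $1$ on $\frac12A$ and is supported in $\frac34A$. Put
$$\Pi(y)=y-d\,\varpi(y/d),\qquad g_i(a)=\frac{\Phi(a-he_i)-\Phi(a+he_i)}d .$$
Thus $\Pi$ rounds to $d\Z$ every number within $d/4$ of $d\Z$. The functions $g_i$ have integral zero, and their values and Lipschitz constants are $O(1)$.

An anchor has $a$ uniform on $A$ and $\beta(s,x)=-4s\int_{1/4}^s\Lambda(t,x)\,dt$, where
$$\Lambda(s,x)=\kappa d\,\omega(s)\sum_i\big[f(q_i/d)+g_i(a)\Pi(q_i)\big],\qquad q=q(s,a,x).$$
Here $\omega\ge0$ is smooth, equals $1$ on $I$, and is supported in $I'$. Differentiating $\beta/s$ shows that this $\Lambda$ is the one in \eqref{virtual}.

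We check the size of $\beta$. If $F$ is a periodic antiderivative of $f$ and $y=2+a_i-x_i$, then
$$\int_{1/4}^s\omega(t)f(ty/d)\,dt=\frac dy\Big[\omega(s)F(sy/d)-\int_{1/4}^s\omega'(t)F(ty/d)\,dt\Big].$$
Also $\Pi(q_i)$ is the sum of $q_i$, which is affine in $x$, and $-d\,\varpi(q_i/d)$. So, up to a term that does not depend on $x$,
\begin{equation}\label{split}
\beta=s\,\sigma(s,a)\cdot x+\tilde\beta,\qquad \|\nabla_x^k\tilde\beta\|\le C\kappa d^{2-k}\quad(k=0,1,2),
\end{equation}
where $\sigma_i=4\kappa d\,g_i(a)\int_{1/4}^st\,\omega(t)\,dt$. Both $\sigma$ and its Lipschitz constant in $a$ are $O(\kappa d)$. This gives the required bounds on $\beta$.

Now fix a tariff $\tau$. For $s\in I'$ and $a\in\frac34A$, let $x^{i,\pm}$ be the purchase of the anchor $(s,a\pm he_i)$, and let $q_i^\pm$ be the $i$th coordinate of her $q$. We call $(s,a)$ \emph{good at} $z\in d\Z^m$ if $|q_i^\pm-z_i|\le h$ for all $i$ and both signs. We call it \emph{bad} if there is no such $z$. Let $b(s)$ be the volume of the bad $a$ in $\frac12A$, and put $b_\tau=\int_Ib(s)\,ds$.

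\begin{proposition}\label{prop:anchor}
There is a number $R_{\rm an}$ such that every tariff earns at most $R_{\rm an}-\kappa d\,b_\tau$ from an anchor, in expectation. Under a linear price $z\in\cZ$, every $(s,a)$ is good at $z$, and the expected revenue is $R_{\rm an}$.
\end{proposition}

\begin{proof}
Fix $s\in I'$, and let $U(y)=\max_x\{sw_y(x)-\tau(x)\}$, a convex function of $y\in\R^m$. Call $x$ \emph{nearly optimal at $y$} if it attains this maximum to within $h^2$. In that case
\begin{equation}\label{subgrad}
U(y')\ge U(y)+s\,x\cdot(y'-y)-h^2\qquad\text{for all }y'.
\end{equation}
Put $\bar a=a+\sigma(s,a)$. By \eqref{split}, the utility of the anchor $(s,a\pm he_i)$ is $sw_{\bar a\pm he_i}+O(\kappa d^2)$ up to a constant. For small $\kappa$, the bundle $x^{i,\pm}$ is therefore nearly optimal at $\bar a\pm he_i$. Adding the two instances of \eqref{subgrad} between these points gives $s(x_i^{i,-}-x_i^{i,+})\le h$. Hence $q_i^+-q_i^-\le3h$.

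Let $J(y)$ be the indicator that $y$ is farther than $h$ from $d\Z$, and put
$$N_i=3J(q_i^+)+3J(q_i^-)-\frac{\Pi(q_i^+)-\Pi(q_i^-)}d .$$
The fraction is at most $(3h+d)/d\le2$, so $N_i\ge1$ if either indicator is $1$. Otherwise the fraction is an integer not exceeding $5h/d<1$. Then $N_i\ge0$, and $N_i\ge1$ unless $q_i^+$ and $q_i^-$ round to the same point. So $\sum_iN_i$ is at least the indicator that $(s,a)$ is bad.

Multiply by $\Phi(a)$, integrate, and shift the variable by $\pm he_i$ in each term. Since $6J(y)\le f^*-f(y/d)$, we obtain
$$b(s)\le\sum_i\int_A\big[f^*-f(q_i/d)-g_i(a)\Pi(q_i)\big]\,da,$$
where $q$ now belongs to the anchor $(s,a)$. The volume of $A$ is less than $1$, so $\E_a\Lambda\le\kappa d\,\omega(s)(mf^*-b(s))$. By \eqref{virtual}, the first claim holds with $R_{\rm an}=\kappa d\,mf^*\int\omega+\E\,v_1(\one)/4$.

Under the linear price $z\in\cZ$, \eqref{interior} gives $|q-z|\le h/2$. So every pair is good at $z$, $f(q_i/d)=f^*$, and $\Pi(q_i)=z_i$. As $\int_A g_i=0$, the revenue is $R_{\rm an}$.
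\end{proof}

\subsection{The Signals}
The \emph{cell} of $z\in d\Z^m$ is $\{q:|q-z|_\infty<d/2\}$, and its \emph{core} is $\{q:|q-z|_\infty\le d/4\}$. Fix a smooth $\Psi:\R^m\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^m$ and is supported in $(-\frac12,\frac12)^m$. Fix a smooth nonzero $\chi:\R\to[0,1]$ supported in $I$. Fix a density $\varphi$ supported in $\frac14A$ with $\sqrt\varphi$ smooth.

A signal has $a\sim\varphi$ and independent fair signs $\xi_z$ for $z\in d\Z^m$, of which only finitely many matter. Her perturbation is
$$\beta=\chi(s)\,\Gamma(q(s,a,x)),\qquad \Gamma(q)=-\lambda d\sum_z\xi_z\,(q_1-z_1)\,\Psi\Big(\frac{q-z}d\Big).$$
We have $\|\nabla^k\Gamma\|\le C\lambda d^{2-k}$ for $k\le2$, which gives the required bounds on $\beta$. Also
\begin{equation}\label{siglambda}
4s^2\Lambda=\chi(s)\,(\Gamma-q\cdot\nabla\Gamma)-s\chi'(s)\,\Gamma=O(\lambda d).
\end{equation}
Put $\Delta=\lambda d\,\chi(s)$, which is at most $h/4$. For bundles $x$ with $q(s,a,x)$ in the core of $z$,
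\begin{equation}\label{core}
v_s(x)=s\,w_{a+\xi_z\Delta e_1}(x)+\text{const},\qquad \Gamma-q\cdot\nabla\Gamma=\lambda d\,\xi_zz_1 .
\end{equation}
On the core, the sign thus acts like a small shift of the unobserved $a$. We next show that near a good pair, no bundle outside the core is chosen.

\begin{proposition}\label{prop:local}
Let $s\in I$ and $a\in\frac12A$, and let $(s,a)$ be good at $z$. Every signal $(s,a',\xi)$ with $|a'-a|_1\le h/4$ has her $q$ in the core of $z$. Moreover, the signals $(s,a-\xi_z\Delta e_1,\xi)$ buy the same bundle $Y(s,a)$ for all $\xi$.
\end{proposition}

\begin{proof}
Use $U$ and $\bar a$ from the previous proof. Define $\hat x$ by $q(s,a,\hat x)=z$, and let $\tilde U(y)=U(\bar a+y)-U(\bar a)-s\hat x\cdot y$. Goodness gives $s|x_i^{i,\pm}-\hat x_i|\le2h$. Applying \eqref{subgrad} from $\bar a\pm he_i$ to $\bar a$ then gives $\tilde U(\pm he_i)\le3h^2$. Since $\tilde U$ is convex and vanishes at $0$, we get $|\tilde U(y)|\le3h^2$ whenever $|y|_1\le h$.

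For small $\kappa$ we have $a'=\bar a+y$ with $|y|_1\le h/2$. For small $\lambda$ the signal's purchase $X$ is nearly optimal at $a'$. By \eqref{subgrad},
$$\pm\tfrac h2\,s(X_i-\hat x_i)\le\tilde U\big(y\pm\tfrac h2e_i\big)-\tilde U(y)+h^2\le7h^2 .$$
So $X$ lies in $E=\{x\in[0,1]^m:s|x-\hat x|_\infty\le14h\}$. Every $x\in E$ has $|q(s,a',x)-z|_\infty\le15h=d/4$, which proves the first claim. By \eqref{core}, the signals in the second claim all have utility $sw_a+\text{const}$ on $E$. Their purchases lie in $E$, so they coincide.
\end{proof}

Fix $s\in I$. Call the signal $(s,a,\xi)$ \emph{masked at $z$} if $(s,a+\xi_z\Delta e_1)$ is good at $z$. Her $q$ is then in the core of $z$, so this happens for at most one $z$. Call $a\in\frac14A$ \emph{exposed} if one of the three pairs $(s,a)$, $(s,a\pm\Delta e_1)$ is bad. Then
\begin{equation}\label{exposed}
\Prob(a\text{ is exposed})\le Cb(s).
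\end{equation}
If $a$ is not exposed, Proposition \ref{prop:local} forces the three pairs to be good at the same point $z(a)$. In that case the signal is masked at $z(a)$ for every $\xi$.

We now average \eqref{siglambda} over $a$ and $\xi$. If $a$ is not exposed, $\Gamma-q\cdot\nabla\Gamma$ has mean zero over $\xi$ by \eqref{core}. Its overall mean is therefore $O(\lambda d\,b(s))$.

For the term $\Gamma$, consider a signal masked at $z$. Put $a'=a+\xi_z\Delta e_1$ and $k(a')=q_1(s,a',Y(s,a'))-z_1=O(d)$. She has $\Gamma=\lambda d\,s\Delta-\lambda d\,\xi_zk(a')$, and
$$\E[\xi_zk(a');\text{ masked}]=\frac12\int_{\text{good}}k(a')\big[\varphi(a'-\Delta e_1)-\varphi(a'+\Delta e_1)\big]\,da'=O(d^2).$$
With \eqref{exposed}, this gives $\E\,\Gamma=\lambda d\,s\Delta+O(\lambda d^2b(s)+d^3)$. The leading term contributes $-\lambda^2d^2\chi\chi'/4$ to $\E\Lambda$, and this integrates to zero in $s$. Hence, for signals,
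\begin{equation}\label{sigrev}
\Big|\int_{1/4}^1\E\Lambda\,ds\Big|\le C\lambda d\,b_\tau+Cd^3 .
\end{equation}

\subsection{Information And Its Cost}\label{sec:info}
Let $\cP_0$ consist of anchors and signals in equal shares. Fix $\kappa$, and fix $\lambda$ so small that $C\lambda\le\kappa/2$ in \eqref{sigrev}. By \eqref{virtual}, Proposition \ref{prop:anchor} and \eqref{sigrev}, there is a number $R$ such that
\begin{equation}\label{null}
\Rev_0(\tau)\le R-cd\,b_\tau+Cd^3\ \text{ for all }\tau,\qquad r_0(z)\ge R-Cd^3\ \text{ for all }z\in\cZ .
\end{equation}
Subscripts indicate the population. For $z\in\cZ$ and $0<\epsilon\le\frac12$, let $\cP_z$ differ from $\cP_0$ only in that $\E\xi_z=\epsilon$. The last two terms of \eqref{virtual} do not depend on the signs. So, with the expectation taken over signals with fair signs,
\begin{equation}\label{tilt}
\Rev_z(\tau)-\Rev_0(\tau)=\frac\epsilon2\int_I\E[\xi_z\Lambda]\,ds .
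\end{equation}

Say that a signal \emph{touches} $z$ if she, or her twin with $\xi_z$ reversed, has $q$ in the cell of $z$. If she does not, the twins make the same purchase and have the same $\Lambda$, because their utilities agree off that cell. The cells are disjoint, so under fair signs
\begin{equation}\label{touch}
\sum_z\Prob(\text{touches }z\mid s,a)\le2 .
\end{equation}
Put $n_z(\tau)=\int_I\Prob(\text{touches }z\mid s)\,ds$. Then $n_z\le1$ and $\sum_zn_z\le2$, and \eqref{tilt} is at most $C\epsilon d\,n_z(\tau)$. Under the linear price $z$, every signal with $s\in I$ has $q$ in the core of $z$. By \eqref{siglambda} and \eqref{core}, the quantity \eqref{tilt} is then at least $c\epsilon d$. Assume from now on that $\epsilon\ge C_0d^2$ for a large constant $C_0$. Together with \eqref{null}, we get for every tariff
\begin{equation}\label{cost}
r_0^*-\Rev_0(\tau)\ge cd\,b_\tau-Cd^3,\qquad r_z^*-\Rev_z(\tau)\ge\epsilon d\,\big(c-Cn_z(\tau)\big).
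\end{equation}

Let $K_z(\tau)$ be the relative entropy of the law of one purchase under $\cP_0$ with respect to its law under $\cP_z$.

\begin{proposition}\label{prop:info}
Every tariff satisfies $\sum_{z\in\cZ}K_z(\tau)\le C\epsilon^2(d^2+b_\tau)$. Every linear price satisfies $\sum_{z\in\cZ}K_z(\tau)\le C\epsilon^2d^2$.
\end{proposition}

\begin{proof}
Revealing the group and the scale can only increase the relative entropy, and then only signals with $s\in I$ contribute. Fix such an $s$, and let $P_z^\pm$ be the law of the purchase given $\xi_z=\pm1$. We are comparing $\frac12(P_z^++P_z^-)$ with $\frac{1+\epsilon}2P_z^++\frac{1-\epsilon}2P_z^-$. Relative entropy is at most the chi-square divergence, which here is at most
$$\epsilon^2\int\frac{(dP_z^+-dP_z^-)^2}{dP_z^++dP_z^-}\le2\epsilon^2H^2(P_z^+,P_z^-),\qquad H^2(P,P')=\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2 .$$
On finite measures, $H^2$ is subadditive, is at most the sum of the two masses, and does not increase under a common map. Split each $P_z^\pm$ into three parts.

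The signals who do not touch $z$ give the same measure for both signs, so they contribute nothing.

The signals masked at $z$ give the image under $Y(s,\cdot)$ of $\varphi(a'\mp\Delta e_1)\,da'$, restricted to those $a'$ for which $(s,a')$ is good at $z$. These sets are disjoint for different $z$. Summed over $z$, this part contributes at most
$$\int\Big(\sqrt{\varphi(a'-\Delta e_1)}-\sqrt{\varphi(a'+\Delta e_1)}\Big)^2da'\le Cd^2 .$$

The remaining signals touch $z$ without being masked at $z$, so their $a$ is exposed. By \eqref{exposed} and \eqref{touch}, their total mass over all $z$ is at most $Cb(s)$. Integrating over $s$ proves the first claim.

Now let $p$ be a linear price. Only those $z\in\cZ$ that some signal touches can contribute. A purchase with $q$ in the cell of such a $z$ is interior, so it satisfies the first-order condition
$$p=q-s\chi(s)\nabla\Gamma(q).$$
This gives $|p-z|_\infty\le d$, so at most $3^m$ points $z$ contribute. If there is one, then \eqref{interior} applies, and every signal with $s\in I$ satisfies the same condition. For small $\lambda$ the map $s\chi\nabla\Gamma$ is a contraction. The condition therefore has a unique solution $q_\xi=p+O(d)$, which does not depend on $a$, and the purchase is $2\cdot\one+a-q_\xi/s$. Given the other signs, the two laws are translates of $\varphi$ at distance $O(d)$. Hence $H^2(P_z^+,P_z^-)\le Cd^2$.
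\end{proof}

Finally, consider any policy. If its regret under $\cP_0$ exceeds $\epsilon dT$, we already have the bound we want. Otherwise \eqref{cost} gives $\E_0\sum_tb_{\tau_t}\le C\epsilon T$. Let $\bar K$ be the relative entropy of the whole history under $\cP_0$ with respect to $\cP_z$, averaged over $z\in\cZ$. Since $|\cZ|\ge cd^{-m}$, the chain rule and Proposition \ref{prop:info} give
$$\bar K\le C\epsilon^3d^mT\ \text{ in general},\qquad \bar K\le C\epsilon^2d^{m+2}T\ \text{ for linear prices}.$$
By Pinsker's and Jensen's inequalities, the average of $\E_z\,n_z(\tau_t)$ over $z$ is at most $2/|\cZ|+\sqrt{\bar K/2}$. If $d$ and $\bar K$ are below a small constant, \eqref{cost} then shows that the average regret over the $\cP_z$ is at least $c\epsilon dT$. For a small constant $c_0$, each of the following choices is admissible:
$$
\begin{array}{lll}
\epsilon=C_0d^2, & d=c_0T^{-1/(m+6)} & \text{for arbitrary tariffs},\\[2pt]
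\epsilon=\frac12, & d=c_0T^{-1/m} & \text{for arbitrary tariffs},\\[2pt]
\epsilon=\frac12, & d=c_0T^{-1/(m+2)} & \text{for linear prices}.
\end{array}
$$
Evaluating $\epsilon dT$ in the three cases proves our last theorem, and with it Theorem \ref{thm:main}.

\begin{theorem}\label{thm:low2}
Over all populations of $\alpha$-strongly concave utilities, the minimax regret is at least $cT^{\gamma_m}$ with arbitrary tariffs, and at least $cT^{\frac{m+1}{m+2}}$ with linear prices.
\end{theorem}

We close with the limits of these results. The lower bounds use a continuum of anonymous types, so they do not concern the setting of \cite{Shen} with a fixed finite set of observed types. They cover every price schedule over bundles, but not lotteries that are resolved after the consumer has chosen. The upper bounds use strong concavity and exact optimization, and Proposition \ref{prop:units} relaxes only the divisibility. We do not know the optimal regret for consumers who optimize approximately, or when the benchmark is the best nonlinear tariff.

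\end{document}
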